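\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}

\title{Turing-Universal Learners for Every Scaling Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Turing-universal learner is one algorithm that, on each distribution, keeps up with every learning algorithm within a given time budget. The construction of \citet{nakkiran} matches a scaling law $Cn^{-\alpha}$ when $\alpha<1/2$. Known holdout bounds extend this to $\alpha=1$, where a holdout set runs out of resolution.

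We determine which exponents can be matched beyond this point. For any prescribed rational $\tau$, however large, one learner achieves $\cO(n^{-\tau})$ whenever some time-bounded learner does. A second learner matches all real exponents at once, with leading constant $(1+\varepsilon)C$, outside a set of sample sizes of doubly-logarithmic density zero. Both have polylogarithmic overhead, and both apply to laws with an irreducible error term.

Exceptional sample sizes are unavoidable, even with unlimited computation. We characterize the combinations of exponents that can be guaranteed without exceptions. In particular, a learner can match every exponent below $1$ together with any one exponent above $1$, but never two exponents above $1$.
\end{abstract}

\section{Introduction}

Fix a classification problem $\cD$ and a learning algorithm. Let $E(n)$ be the algorithm's expected test error after training on $n$ samples, minus the Bayes error $\cL^*$. A \emph{scaling law} is a bound $E(n)\le Cn^{-\alpha}$ valid for all large $n$. Which algorithm has the best law depends on $\cD$, and one would like a single algorithm that always inherits it.

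\citet{nakkiran} gave such an algorithm for $\cL^*=0$ and $\alpha<1/2$, with constant $1.01C$. It trains the first $\log n$ Turing machines and compares them on a holdout set. A sharper analysis widens the range of exponents, but only so far. With $n$ test points one can resolve differences in error of order $n^{-\rho}$, where
\[
\rho=1\ \text{ if }\cL^*=0,\qquad \rho=1/2\ \text{ in general.}
\]
For example, predictors with errors $n^{-2}$ and $n^{-10}$ will typically both make no holdout mistakes. Yet rates faster than $1/n$ do occur \citep{audibert}.

In this paper we give universal learners for these faster laws, and show that their exponents cannot be improved. Suppose that some unknown time-bounded learner has $E(n)\le Cn^{-\alpha}$ on $\cD$. Our first algorithm $\cA_\tau$ takes a target exponent $\tau$. For all large $n$, its curve satisfies
\begin{equation}\label{eq:intro}
E_{\cA_\tau}(n)\le
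\begin{cases}
(1+o(1))\,Cn^{-\alpha}+\tO(n^{-\rho}) & \text{always,}\\
\cO(n^{-\tau}) & \text{if }\alpha\ge\tau .
\end{cases}
\end{equation}
As $\tau$ ranges over $(\rho,\infty)$, the exponents in \eqref{eq:intro} form the entire Pareto frontier for matching scaling laws at all large $n$. Our second algorithm $\cA_\infty$ takes no target. For every real $\alpha>0$ and every $\varepsilon>0$,
\begin{equation}\label{eq:intro2}
E_{\cA_\infty}(n)\le(1+\varepsilon)\,Cn^{-\alpha}\qquad\text{for almost all }n .
\end{equation}
Here ``almost all'' means that the exceptions take up a vanishing fraction of the $\log\log n$ axis. We prove that no learner has this property on the $\log n$ axis.

The first line of \eqref{eq:intro} already implies the error bounds of Nakkiran's scaling theorem, but it follows from standard holdout arguments and we do not claim it as new. Our contributions are the second line of \eqref{eq:intro}, the bound \eqref{eq:intro2}, and the lower bounds.

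\paragraph{Proof Overview.}
We search over \emph{claims} of the form ``machine $i$ has $E(m)\le Cm^{-a}$ for all $m\ge N$.'' A claim cannot be checked at the current sample size $n$. It can be checked at sizes $m\ll n$, by repeating the experiment many times. The algorithms therefore proceed as follows.
\begin{itemize}
\item Audit an initial list of claims at small sample sizes, and discard those that fail.
\item Pick a surviving claim, and train its machine on nearly all of the data.
\item Return that predictor, unless a holdout set shows decisively that another is better.
\end{itemize}
The learner $\cA_\tau$ picks the first survivor with exponent $\tau$. A false claim fails at some fixed $m$, so it is eventually caught, and the choice settles on the first true claim.

The learner $\cA_\infty$ picks the survivor that promises the least error. It can be misled, but a broken promise at size $m$ is exposed by size $m^{\cO(1)}$, which is a bounded interval on the $\log\log n$ axis. The difficulty is that exponents are real numbers, so an exposed machine can return with a slightly weaker claim again and again. We control this by comparing promises at a \emph{pivot} size $P\le n$ that moves only rarely. Two distinct power laws cross at most once. Hence a promise that beats the true law at $P$ beats it either at all larger sizes or at all smaller sizes, and each case limits how often the machine can mislead us.

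For the lower bounds we place one hidden bit at each scale. If a learner is to beat $n^{-\rho}$, it must guess that the bits it cannot yet resolve are $1$. Baire's theorem then gives a fixed distribution on which all but finitely many of these guesses are wrong.

\paragraph{Remarks on Real Machines.}
The audit resembles a common workflow: fit scaling laws on small runs, then commit to one large run \citep{kaplan}. Extrapolation from small runs is unsound in general, since a program may change its behavior at any size. Our results show that it can be made asymptotically sound by keeping track of the candidates that have broken their laws before.

\paragraph{Limitations.}
Like other forms of universal search, these algorithms have an enormous transient phase and are not meant to be run. The constant in the second line of \eqref{eq:intro} may exceed $C$, and the exceptions to \eqref{eq:intro2} need not have natural density zero. Theorem~\ref{thm:lower} shows that both defects are necessary. The bound \eqref{eq:intro2} also needs a mild regularity condition on the time budget.

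\paragraph{Remarks on No-Free-Lunch.}
\citet{nakkiran} points out that No-Free-Lunch theorems can be evaded by fixing the distribution before the sample size and competing only with computable learners. Theorem~\ref{thm:lower} is an impossibility result that survives both concessions. Its distributions are fixed, and its competitors run in nearly linear time.

\paragraph{Related Works.}
The closest work is \citet{nakkiran}, which builds on \citet{levin}. Holdout selection and aggregation are known to achieve remainders between $n^{-1/2}$ and $n^{-1}$, depending on the noise \citep{blanchard,lecue}. \citet{agarwal} study model selection under a computational budget. Such oracle inequalities do not transfer rates faster than their remainder.

The theory of universal rates \citep{bousquet,hanneke} finds the best rate for a concept class, allowing the constants to depend on the distribution. In our setting the exponent itself depends on the distribution, and the benchmark is a learning algorithm. \citet{hogsgaard} prove a trade-off between exponential universal rates and minimax rates for aggregation, with a dictionary of functions that does not change with $n$. \citet{dughmi} compete, up to an additive error, with guarantees that can be certified from unlabeled data.

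Several ingredients are borrowed. Following the first unrefuted hypothesis is identification in the limit \citep{gold}. Its statistical and topological versions are due to \citet{cover} and \citet{dembo}. \citet{hutter} searches over programs paired with time bounds and runs the one with the best bound, using formal proofs where we use experiments. \citet{pacchiano} eliminate bandit algorithms that violate claimed regret bounds, and \citet{bousquet} use many small runs to estimate a distribution-dependent sample size. Our two-point estimate follows the constrained risk inequality of \citet{brown}. Hiding bits at many scales is standard in fixed-distribution lower bounds \citep{antos}.

\section{Formal Statements}

\subsection{Definitions}

Let $\cD$ be a distribution on $\mathcal X\times\mathcal Y$, where inputs and labels have fixed encodings. Write $\cL(f)=\Pr_{(x,y)\sim\cD}[f(x)\neq y]$, and let $\cL^*$ be its infimum over measurable $f$. A \emph{learning rule} is a possibly randomized map from samples to predictors. A \emph{learner} is a rule computed by a Turing machine, which outputs the code of its predictor. The \emph{excess learning curve} of a rule $\cA$ is
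\[
E_{\cA}(n)=E_{\cA}(n,\cD):=\E_{Z\sim\cD^n}[\cL(\cA(Z))]-\cL^* .
\]
Let $\cP_1$ be the class of distributions with $\cL^*=0$, and $\cP_{1/2}$ the class of all distributions.

\paragraph{Time bounds.}
Fix nondecreasing functions $T(n)\ge n$ and $1\le Q(n)\le T(n)$, both computable in time $\cO(T(n))$. A learner is \emph{admissible} if, for all large $n$, it trains within $T(n)$ steps and its predictor answers each query within $Q(n)$ steps. Machines have random access to their input and memory, so clocked universal simulation has polylogarithmic overhead. We call $T$ \emph{regular} if it is polynomially bounded or if $T(n)/n$ is nondecreasing.

Let $M_1,M_2,\dots$ list all machines, with these two clocks enforced and a default label used on failure. Write $E_i$ for the excess curve of $M_i$. The curve of an admissible learner agrees with some $E_i$ for all large $n$.

\paragraph{Claims.}
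List the quadruples $(i,N,c,c')$ of positive integers in order of their largest entry. The $k$-th quadruple defines $i_k=i$, $N_k=N$ and $C_k=c/c'$. Thus $i_k,N_k\le k$ and $1/k\le C_k\le k$. For $a\ge0$, the \emph{claim} $(k,a)$ is \emph{true} if
\[
E_{i_k}(m)\le C_k\,m^{-a}\qquad\text{for all }m\ge N_k .
\]

\paragraph{Sets of sample sizes.}
Logarithms are natural unless marked otherwise. The \emph{weight} of a set $S$ of integers is $w(S):=\sum_{n\in S,\,n\ge2}1/(n\log n)$. The integers up to $x$ have weight $\log\log x+\cO(1)$. For an integer $y\ge2$ and $z\ge y$,
\begin{equation}\label{eq:weight}
w([y,z])\le1+\log(\log z/\log y).
\end{equation}
We call $S$ \emph{heavy} if $w(S)=\infty$ and $\limsup_{x\to\infty}\frac1{\log x}\sum_{n\in S,\,n\le x}\frac1n>0$.

\subsection{Statements}

Fix a nondecreasing, unbounded, positive integer function $b(n)\le\lceil\log_2n\rceil$, defined for $n\ge2$ and computable in time $\cO(n)$. It may grow as slowly as we like. Given $n$, set
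\[
\ell=\lceil\log_2n\rceil,\qquad u=\lfloor n^{1/8}\rfloor,\qquad v=\lfloor n/\ell\rfloor,\qquad n'=n-v-u^6(u+1),
\]
so that $n'/n\to1$. Let $s$ be the largest integer $s\le u$ with $T(s)\le u\,T(n)/n$. Since $T(n)\ge n$, we have $s\to\infty$. If $T$ is regular then $s\ge n^{\Omega(1)}$: for polynomially bounded $T$ it suffices that $T(s)\le u$, and if $T(n)/n$ is nondecreasing then $s=u$. Finally, let $P_h=2^{2^{h^2}}$ for $h=0,1,\dots$, and let the \emph{pivot} $P(n)$ be the largest $P_h\le n'$.

Algorithm~\ref{alg} has a parameter $\tau\in(0,\infty]$. For the finitely many $n$ at which a quantity above is undefined or $n'<n/2$, it returns a constant predictor. Ties are broken in a fixed order.

\begin{algorithm}[ht]
\caption{Audited Universal Learner $\cA_\tau$}\label{alg}
\begin{enumerate}
\item \textbf{Split} the $n$ samples into $u^6$ audit blocks of size $u+1$, a holdout set of size $v$, and a training set of size $n'$.
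\item \textbf{Audit.} For each $i\le\ell$, each $m\le s$ and each block, train $M_i$ on the first $m$ samples of the block and test it on the last. Let $\hat G_i(m)$ be the fraction of blocks on which it errs, and let $\hat L=\min_{i\le\ell,\,m\le s}\hat G_i(m)$. A claim $(k,a)$ with $k\le b(n)$ \emph{survives} if
\[
\hat G_{i_k}(m)-\hat L\le C_km^{-a}+2/u\qquad\text{for all }N_k\le m\le s .
\]
\item \textbf{Select.} If $\tau<\infty$, select the survivor $(k,\tau)$ with the least $k$. If $\tau=\infty$, select the survivor $(k,a)$ with $a\in\{0,1/\ell^2,2/\ell^2,\dots,\ell\}$ that minimizes $C_kP(n)^{-a}$. The \emph{incumbent} is $i^\circ=i_k$, or $i^\circ=1$ if there is no such survivor.
\item \textbf{Guard.} For $i\le\ell$, let $f_i$ be the output of $M_i$ on the training set, and $d_i$ its number of holdout mistakes. Let $j$ minimize $d_j$. Return $f_j$ if $\sqrt{d_j}+2\ell<\sqrt{d_{i^\circ}}$, and otherwise return $f_{i^\circ}$.
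\end{enumerate}
\end{algorithm}

Every run of a randomized machine uses fresh coins. We call a table of estimates \emph{accurate} if $|\hat G_i(m)-\cL^*-E_i(m)|\le1/u$ for all $i\le\ell$ and $m\le s$. Let $I_n$ be the set of incumbents that arise from accurate tables. This set depends on $\cD$ but is not random. The analysis rests on the following lemma.

\begin{lemma}[Audited Learner]\label{lem:main}
Let $t=\ell/\sqrt v$ and $\nu_n=2\ell e^{-\ell^2}+2\ell ue^{-2u^4}=n^{-\omega(1)}$. For every $\tau$, every $\cD$ and all large $n$:
\begin{enumerate}
\item[(a)] $E_{\cA_\tau}(n)\le(1+1/\ell)\min_{i\le\ell}E_i(n')+8t\sqrt{\cL^*}+16(\ell+1)t^2+\nu_n$.
\item[(b)] $E_{\cA_\tau}(n)\le\max_{i\in I_n}E_i(n')+\nu_n$.
\item[(c)] If the table is accurate, every true claim with $k\le b(n)$ survives, and every survivor $(k,a)$ satisfies
\[
E_{i_k}(m)\le C_km^{-a}+4/u+\Delta_n\qquad\text{for all }N_k\le m\le s,
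\]
where $\Delta_n=\min_{i\le\ell,\,m\le s}E_i(m)$.
\item[(d)] If $\tau$ is rational or infinite, $\cA_\tau$ runs in time $\tO(T(n)+nQ(n))$.
\end{enumerate}
\end{lemma}

All proofs not given in this section are in Appendix~\ref{app}. Our main theorem is as follows.

\begin{theorem}[Universal Scaling at Every Exponent]\label{thm:main}
Let $\rho\in\{1/2,1\}$ and $\cD\in\cP_\rho$. Let $\alpha,C>0$ be real numbers, and suppose some admissible learner $M$ has $E_M(n)\le Cn^{-\alpha}$ for all large $n$.
\begin{enumerate}
\item For every $\tau\in(0,\infty]$, \ $E_{\cA_\tau}(n)\le(1+o(1))\,Cn^{-\alpha}+\tO(n^{-\rho})$.
\item For every $\tau\le\alpha$, \ $E_{\cA_\tau}(n)=\cO(n^{-\tau})$.
\item If $T$ is regular, then for every $\varepsilon>0$, as $x\to\infty$,
\begin{align}
w\big(\{n\le x: E_{\cA_\infty}(n)>n^{-\alpha+\varepsilon}\}\big)&=\cO\big(b(x)\big),\label{eq:exp}\\
w\big(\{n\le x: E_{\cA_\infty}(n)>(1+\varepsilon)Cn^{-\alpha}\}\big)&=\cO\big(b(x)\sqrt{\log\log x}\big).\label{eq:const}
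\end{align}
\end{enumerate}
The implied constants may depend on $\cD$ and on all the fixed parameters.
\end{theorem}

Taking $b(x)=o(\sqrt{\log\log x})$ makes the right side of \eqref{eq:const} a vanishing fraction of the total weight. This is the statement \eqref{eq:intro2}.

\begin{remark}
The term $nQ(n)$ in the runtime is the cost of evaluating predictors on the holdout set. The algorithm of \citet{nakkiran} incurs it too, although it is not listed separately there. Parts 2 and 3 of the theorem use only Lemma~\ref{lem:main}(b,c), which still hold if Step 4 just trains and returns $f_{i^\circ}$. That variant runs in time $\tO(T(n))$ even when $Q=T$.
\end{remark}

We turn to lower bounds. Take $\mathcal X=\{0,1,2,\dots\}$, written in unary, and $\mathcal Y=\{0,1\}$. Call $\cD$ \emph{$\alpha$-learnable} if some learner with training time $\tO(n)$ and query time $\mathrm{polylog}(n)$ has excess curve $\cO(n^{-\alpha})$ on $\cD$. Call $\cD$ \emph{trivial} if the indicator of a finite set has error $\cL^*$. On a trivial distribution some constant-time learner has excess error zero, and so obeys every scaling law.

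\begin{theorem}[Limits of Universality]\label{thm:lower}
Let $\rho\in\{1/2,1\}$ and $\alpha,\beta>\rho$. Let $\cA$ be any learning rule, computable or not.
\begin{enumerate}
\item Suppose $E_\cA(n,\cD)=\cO(n^{-\beta})$ for every $\alpha$-learnable $\cD\in\cP_\rho$. Then for every $B>0$ there is a trivial $\cD\in\cP_\rho$ with $E_\cA(n,\cD)\ge Bn^{-\alpha}$ for all large $n$.
\item Let $\gamma>\alpha$. Either $\{n:E_\cA(n,\cD)>n^{-\beta}\}$ is heavy for some $\alpha$-learnable $\cD\in\cP_\rho$, or $\{n:E_\cA(n,\cD)>n^{-\gamma}\}$ is heavy for some trivial $\cD\in\cP_\rho$.
\end{enumerate}
\end{theorem}

For the rest of this section assume $T(n)\ge n^{1+\delta}$ and $Q(n)\ge n^\delta$ for some $\delta>0$, so that the competitors in Theorem~\ref{thm:lower} are admissible. Since $B$ is arbitrary, its first part shows that for $\tau>\rho$ no rule achieves Theorem~\ref{thm:main}(2) with an asymptotic constant depending only on $C$ and $\tau$. Its second part, with $\beta<\alpha$, shows that no rule achieves $\cO(1)$ in place of the arbitrarily slowly growing $\cO(b(x))$ in \eqref{eq:exp}.

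The two theorems also determine what is possible without exceptional sample sizes. A \emph{profile} is a function $\phi$ on $(0,\infty)$ with $0\le\phi(\alpha)\le\alpha$. A rule $\cA$ \emph{attains $\phi$ on $\cP_\rho$} if $E_\cA(n,\cD)=\tO(n^{-\phi(\alpha)})$ for every $\alpha>0$ and every $\cD\in\cP_\rho$ on which some admissible learner has excess curve $\cO(n^{-\alpha})$.

\begin{corollary}[Attainable Exponents]\label{cor}
On the domain above, a profile $\phi$ is attained on $\cP_\rho$ by some rule if and only if $\phi\le\phi_\tau$ for some $\tau\in(\rho,\infty)$, where
\[
\phi_\tau(\alpha)=\begin{cases}\min(\alpha,\rho)&\text{if }\alpha<\tau,\\ \tau&\text{if }\alpha\ge\tau.\end{cases}
\]
The rule $\cA_\tau$ attains $\phi_\tau$ for both values of $\rho$ at once.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(1,2). Conversely, let $\cA$ attain $\phi$, and put $H=\{\alpha:\phi(\alpha)>\rho\}$. If $H$ is empty, any $\tau$ will do. Otherwise let $\tau=\inf H$. For $\alpha\in H$, apply Theorem~\ref{thm:lower}(1) with $\rho<\beta<\phi(\alpha)$. It gives a trivial distribution on which $E_\cA(n)\ge n^{-\alpha}$ for large $n$. That distribution admits every scaling law, so $\phi(\gamma)\le\alpha$ for all $\gamma$. Hence $\phi\le\tau$ everywhere, and in particular $\tau>\rho$. For $\alpha<\tau$ we have $\alpha\notin H$, so $\phi(\alpha)\le\min(\alpha,\rho)$.
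\end{proof}

\section{Conclusions}

A universal learner can match rates far below the resolution of a holdout set, by auditing learning curves at small sample sizes. In this regime, however, there is no best universal learner. One may secure a chosen exponent at every large sample size, or every exponent at almost every sample size, and no rule does both. The bound \eqref{eq:exp} on the exceptions cannot be improved to a constant. We leave open whether matching the leading constant requires the extra factor $\sqrt{\log\log x}$ in \eqref{eq:const}.

\begin{thebibliography}{99}
\small
\bibitem[Agarwal et~al.(2012)]{agarwal} A.~Agarwal, P.~L. Bartlett, and J.~C. Duchi. Oracle inequalities for computationally adaptive model selection. arXiv:1208.0129, 2012.
\bibitem[Antos and Lugosi(1998)]{antos} A.~Antos and G.~Lugosi. Strong minimax lower bounds for learning. \emph{Machine Learning}, 30, 1998.
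\bibitem[Audibert and Tsybakov(2007)]{audibert} J.-Y. Audibert and A.~B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35(2), 2007.
\bibitem[Blanchard and Massart(2006)]{blanchard} G.~Blanchard and P.~Massart. Discussion of ``Local Rademacher complexities and oracle inequalities in risk minimization'' by V.~Koltchinskii. \emph{Annals of Statistics}, 34(6), 2006.
\bibitem[Boucheron et~al.(2013)]{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Bousquet et~al.(2021)]{bousquet} O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff. A theory of universal learning. In \emph{STOC}, 2021.
\bibitem[Brown and Low(1996)]{brown} L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics}, 24(6), 1996.
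\bibitem[Cover(1973)]{cover} T.~M. Cover. On determining the irrationality of the mean of a random variable. \emph{Annals of Statistics}, 1(5), 1973.
\bibitem[Dembo and Peres(1994)]{dembo} A.~Dembo and Y.~Peres. A topological criterion for hypothesis testing. \emph{Annals of Statistics}, 22(1), 1994.
\bibitem[Dughmi and Pour(2026)]{dughmi} S.~Dughmi and A.~F. Pour. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346, 2026.
\bibitem[Gold(1967)]{gold} E.~M. Gold. Language identification in the limit. \emph{Information and Control}, 10(5), 1967.
\bibitem[Hanneke and Moran(2026)]{hanneke} S.~Hanneke and S.~Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.
\bibitem[H{\o}gsgaard et~al.(2026)]{hogsgaard} M.~M. H{\o}gsgaard, P.~Rebeschini, and T.~Wegel. Reconciling universal and uniform learning with $Q$-aggregation. arXiv:2609.05041, 2026.
\bibitem[Hutter(2002)]{hutter} M.~Hutter. The fastest and shortest algorithm for all well-defined problems. \emph{International Journal of Foundations of Computer Science}, 13(3), 2002.
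\bibitem[Kaplan et~al.(2020)]{kaplan} J.~Kaplan, S.~McCandlish, et~al. Scaling laws for neural language models. arXiv:2001.08361, 2020.
\bibitem[Lecu\'e(2007)]{lecue} G.~Lecu\'e. Optimal rates of aggregation in classification under low noise assumption. \emph{Bernoulli}, 13(4), 2007.
\bibitem[Levin(1973)]{levin} L.~A. Levin. Universal sequential search problems. \emph{Problems of Information Transmission}, 9(3), 1973.
\bibitem[Nakkiran(2021)]{nakkiran} P.~Nakkiran. Turing-universal learners with optimal scaling laws. arXiv preprint, November 2021.
\bibitem[Pacchiano et~al.(2020)]{pacchiano} A.~Pacchiano, C.~Dann, C.~Gentile, and P.~Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv preprint, 2020.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We use three classical concentration bounds \citep[see][Chapter~2]{blm}.

\begin{fact}\label{fact}
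Let $\bar X$ be the mean of $r$ independent copies of $X$, and let $y>0$.
\begin{enumerate}
\item[(i)] If $X\in\{0,1\}$, then $\Pr[|\bar X-\E X|>y]\le2e^{-2ry^2}$.
\item[(ii)] If $X\in\{0,1\}$, then $\Pr[|\sqrt{\bar X}-\sqrt{\E X}|>y]\le2e^{-ry^2}$.
\item[(iii)] If $|X|\le1$ and $\E X^2\le p$, then $\Pr[\bar X-\E X\ge y]\le\exp\big(-ry^2/(2p+4y/3)\big)$.
\end{enumerate}
\end{fact}

Items (i) and (iii) are the inequalities of Hoeffding and Bernstein. Item (ii) follows from the Chernoff bound $e^{-r\,\mathrm{KL}(q\|p)}$ for each tail, together with the Hellinger bound $\mathrm{KL}(q\|p)\ge(\sqrt q-\sqrt p)^2$ for Bernoulli laws.

\subsection{Proof of Lemma~\ref{lem:main}}

Let $\hat f$ be the output. Condition on everything except the holdout set. By Fact~\ref{fact}(ii), with probability at least $1-2\ell e^{-\ell^2}$,
\begin{equation}\label{eq:hold}
\big|\sqrt{d_i/v}-\sqrt{\cL(f_i)}\big|\le t\qquad\text{for all }i\le\ell .
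\end{equation}

\emph{(a)} The number $d$ of holdout mistakes of $\hat f$ satisfies $\sqrt d\le\sqrt{d_i}+2\ell$ for every $i\le\ell$. Under \eqref{eq:hold} this gives $\sqrt{\cL(\hat f)}\le\sqrt{\cL(f_i)}+4t$. Put $X_i=\cL(f_i)-\cL^*\ge0$. Squaring, and then using $8t\sqrt{X_i}\le X_i/\ell+16\ell t^2$, we get
\[
\cL(\hat f)-\cL^*\le X_i+8t\big(\sqrt{\cL^*}+\sqrt{X_i}\big)+16t^2\le(1+1/\ell)X_i+8t\sqrt{\cL^*}+16(\ell+1)t^2 .
\]
Take expectations, bounding the excess error by $1$ when \eqref{eq:hold} fails.

\emph{(b)} If \eqref{eq:hold} holds and the guard overrules the incumbent, then
\[
\sqrt{\cL(f_j)}\le\sqrt{d_j/v}+t<\sqrt{d_{i^\circ}/v}-t\le\sqrt{\cL(f_{i^\circ})}.
\]
So \eqref{eq:hold} always implies $\cL(\hat f)\le\cL(f_{i^\circ})$. The incumbent is independent of $f_1,\dots,f_\ell$, and therefore
\[
E_{\cA_\tau}(n)\le\E[E_{i^\circ}(n')]+2\ell e^{-\ell^2}.
\]
Each $\hat G_i(m)$ is the mean of $u^6$ independent Bernoulli variables with expectation $\cL^*+E_i(m)$. By Fact~\ref{fact}(i) and a union bound, the table is accurate except with probability $2\ell ue^{-2u^4}$. When it is accurate, $i^\circ\in I_n$.

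\emph{(c)} Accuracy gives $\cL^*-1/u\le\hat L\le\cL^*+\Delta_n+1/u$. Hence, for $i\le\ell$ and $m\le s$,
\[
E_i(m)-\Delta_n-2/u\ \le\ \hat G_i(m)-\hat L\ \le\ E_i(m)+2/u .
\]
This applies to $i=i_k$, since $i_k\le k\le b(n)\le\ell$. The right inequality shows that true claims survive. The left one gives the bound for survivors.

\emph{(d)} To find $s$, run the computation of $T(m)$ for $\cO(uT(n)/n)$ steps, for each $m\le u$. The audit makes at most $\ell u^7$ runs, each of at most $2T(s)\le2uT(n)/n$ simulated steps. Since $u^8\le n$, this is at most $2\ell T(n)$ steps in all. Testing and selecting claims takes $u\cdot\mathrm{polylog}(n)$ comparisons. After clearing denominators in the rational exponents, each is an exact comparison of integers with $\mathrm{polylog}(n)$ bits. The guard takes at most $\ell(T(n)+vQ(n))$ simulated steps. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

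\paragraph{Part 1.}
For large $n$, the curve of $M$ is one of $E_1,\dots,E_\ell$ at the argument $n'$. Apply Lemma~\ref{lem:main}(a), using $n'/n\to1$ and $t^2=\cO(\log^3n/n)$. When $\rho=1$, the term $8t\sqrt{\cL^*}$ vanishes.

\paragraph{Part 2.}
Since $\tau\le\alpha$, some claim $(k,\tau)$ is true. Let $k^*$ be the least such $k$. For large $n$ we have $\Delta_n\le E_{i_{k^*}}(s)\le C_{k^*}s^{-\tau}$, so $\Delta_n\to0$.

For each $k<k^*$, fix $m_k\ge N_k$ at which the gap $E_{i_k}(m_k)-C_km_k^{-\tau}$ is positive. For large $n$ we have $k^*\le b(n)$, each $m_k$ is at most $s$, and $4/u+\Delta_n$ is smaller than each of these finitely many gaps. By Lemma~\ref{lem:main}(c), on every accurate table $(k^*,\tau)$ survives and no $(k,\tau)$ with $k<k^*$ does. So $I_n=\{i_{k^*}\}$, and Lemma~\ref{lem:main}(b) gives
\[
E_{\cA_\tau}(n)\le C_{k^*}(n')^{-\tau}+\nu_n=\cO(n^{-\tau}).
\]

\paragraph{Part 3.}
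Since $\varepsilon$ is arbitrary, we may increase $C$ slightly and assume it is rational. For the same reason it suffices to prove \eqref{eq:exp} with $2\varepsilon$ and \eqref{eq:const} with $3\varepsilon$ in place of $\varepsilon$. Fix a true claim $(k^*,\alpha)$ with $C_{k^*}=C$, and put $C'=(1+\varepsilon)C$. We consider only sample sizes $n$ above a sufficiently large threshold, which does not depend on the index $k$ used below. The omitted sizes have finite weight.

\emph{Step 1: properties of a selected claim.}
Say that $k$ is \emph{selectable at $n$} if some accurate table makes $\cA_\infty$ select a claim $(k,a)$. In that case $k\le b(n)\le\ell\le n'$.

Since $T$ is regular, $s\ge n^{\Omega(1)}$, and we have $\Delta_n\le Cs^{-\alpha}$. So there is a constant $c>0$ with $s\ge n^c$ and $4/u+\Delta_n\le n^{-c}$ for large $n$. Choose $K\ge2$ so that $m\ge2$ and $n>m^K$ imply both $m\le n^c$ and $n^{-c}\le\varepsilon Cm^{-\alpha}$. By Lemma~\ref{lem:main}(c), a claim $(k,a)$ selected at $n$ from an accurate table satisfies
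\begin{equation}\label{eq:past}
E_{i_k}(m)\le C_km^{-a}+\varepsilon Cm^{-\alpha}\qquad\text{whenever }m\ge\max(N_k,2)\text{ and }m^K<n .
\end{equation}

Let $\alpha_n$ be $\alpha$ rounded down to a multiple of $1/\ell^2$. The claim $(k^*,\alpha_n)$ is true, so it survives on every accurate table. In particular some claim is selected, and $I_n=\{i_k:k\text{ is selectable at }n\}$. Since $P(n)^{1/\ell^2}\le2^{1/\ell}\le1+\varepsilon$, the selected claim also satisfies
\begin{equation}\label{eq:pivot}
C_kP(n)^{-a}\le CP(n)^{-\alpha_n}\le C'P(n)^{-\alpha}.
\end{equation}

\emph{Step 2: the exponent.}
Call $n$ \emph{very bad for $k$} if $k$ is selectable at $n$ and $E_{i_k}(n')>(n')^{-\alpha+\varepsilon}$. Let $n_1$ be the least such size, and let $m=n_1'$ be its training size. Then $N_k\le k\le m$ and $C_k\le k\le\lceil\log_2(2m)\rceil$.

Suppose that $k$ is selectable at some $n>n_1^K$, with exponent $a$. If $P(n)=P_h$, then $\log_2P(n)=2^{h^2}$ and $\log_2n'<2^{(h+1)^2}$, so $\log P(n)\ge\sqrt{\log n}$ for large $n$. From \eqref{eq:pivot} and $C_k\ge1/\ell$ we get
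\[
a\ \ge\ \alpha-\frac{\log(C'\ell)}{\log P(n)}\ \ge\ \alpha-\frac\varepsilon2 .
\]
Since $m\ge n_1/2$ is large, \eqref{eq:past} now gives
\[
E_{i_k}(m)\le\lceil\log_2(2m)\rceil\,m^{-\alpha+\varepsilon/2}+\varepsilon Cm^{-\alpha}\le m^{-\alpha+\varepsilon}.
\]
This contradicts the choice of $n_1$. So all sizes that are very bad for $k$ lie in $[n_1,n_1^K]$, which has weight at most $1+\log K$ by \eqref{eq:weight}.

Only indices $k\le b(x)$ are selectable at sizes up to $x$. Hence the sizes up to $x$ that are very bad for some $k$ have weight $\cO(b(x))$. At all other large sizes, Lemma~\ref{lem:main}(b) gives $E_{\cA_\infty}(n)\le(n')^{-\alpha+\varepsilon}+\nu_n\le n^{-\alpha+2\varepsilon}$. This proves \eqref{eq:exp}.

\emph{Step 3: the constant.}
Call $n$ \emph{bad for $k$} if $k$ is selectable at $n$ and $E_{i_k}(n')>(1+2\varepsilon)C(n')^{-\alpha}$. Suppose that $n_1$ is bad for $k$, and that $k$ is selectable at $n>n_1^K$ with exponent $a$. Consider the monotone function
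\[
R(y)=\frac{C_k\,y^{-a}}{C'\,y^{-\alpha}},\qquad y\ge1 .
\]
We have $R(1)=C_k/C'$, and $R(P(n))\le1$ by \eqref{eq:pivot}. Applying \eqref{eq:past} at $m=n_1'\ge N_k$ and using that $n_1$ is bad gives $R(n_1')>1$. If $C_k\ge C'$, then $R\le1$ on $[P(n),\infty)$. If $C_k<C'$, then $R\le1$ on $[1,P(n)]$. Therefore
\begin{equation}\label{eq:cases}
n_1'<P(n)\ \text{ if }C_k\ge C',\qquad\qquad n_1'>P(n)\ \text{ if }C_k<C'.
\end{equation}

Let \emph{epoch $h$} be the set of $n$ with $P(n)=P_h$. Only epochs $h\le\sqrt{\log_2\log_2x}$ contain sizes up to $x$. We bound the weight of the sizes up to $x$ that are bad for a fixed $k$.

\begin{itemize}
\item Suppose $C_k\ge C'$. In epoch $h$, let $n_1$ be the least size that is bad for $k$. Every $n$ in this epoch has $P(n)=P_h\le n_1'$. By \eqref{eq:cases}, the sizes in this epoch that are bad for $k$ all lie in $[n_1,n_1^K]$. So each epoch contributes weight at most $1+\log K$, for a total of $\cO(\sqrt{\log\log x})$.

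\item Suppose $C_k<C'$. Let $n_1\le x$ be the least size that is bad for $k$, and let $h$ be its epoch. If $n>n_1^K$ is bad for $k$, then $P(n)<n_1'$ by \eqref{eq:cases}. Hence $P(n)\le P_h$, and so $n\le2n'<2P_{h+1}$. All sizes that are bad for $k$ therefore lie in $[n_1,n_1^K]\cup[P_h,2P_{h+1}]$. By \eqref{eq:weight}, this set has weight $\cO(h+1)=\cO(\sqrt{\log\log x})$.
\end{itemize}

These bounds are uniform in $k$. Summing over $k\le b(x)$ gives weight $\cO(b(x)\sqrt{\log\log x})$. At all other large sizes, Lemma~\ref{lem:main}(b) gives
\[
E_{\cA_\infty}(n)\le(1+2\varepsilon)C(n')^{-\alpha}+\nu_n\le(1+3\varepsilon)Cn^{-\alpha}.
\]
This proves \eqref{eq:const}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The distributions.}
Let $\Lambda=\lceil11\alpha\rceil$. Fix $\eta\in(0,1)$ so small that
\begin{equation}\label{eq:eta}
\beta(1-\eta)>\rho+12\Lambda\eta .
\end{equation}
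For Part 2, also require $\gamma(1-\eta)>\alpha$. Now let $C>0$ be arbitrary, and define
\[
p_j=\begin{cases}\Lambda j2^{-j}&\text{if }\rho=1,\\ j^{-2}&\text{if }\rho=1/2,\end{cases}
\qquad g_j=\sqrt{\Lambda j2^{-j}p_j},\qquad q_j=C2^{-\alpha j}.
\]
Then $g_j=2^{-\rho j+\cO(\log j)}$, and $g_j=p_j$ when $\rho=1$. Since $\alpha>\rho$, we can fix $j_0\ge2$ so that $\sum_{j\ge j_0}p_j\le1/2$, and so that every $j\ge j_0$ has $q_j\le g_j$ and, when $\rho=1/2$, also $g_j\le p_j/2$.

Let $\Omega$ be the space of bit sequences $\omega=(\omega_j)_{j\ge j_0}$, with the product topology. The distribution $\cD_\omega$ gives the following masses to the labeled points $(j,0)$ and $(j,1)$, for $j\ge j_0$.
\[
\begin{array}{c|cc|cc}
 &\multicolumn{2}{c|}{\omega_j=0}&\multicolumn{2}{c}{\omega_j=1}\\
 &(j,0)&(j,1)&(j,0)&(j,1)\\\hline
\rho=1& q_j&0&0&g_j\\
\rho=1/2&(p_j+q_j)/2&(p_j-q_j)/2&(p_j-g_j)/2&(p_j+g_j)/2
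\end{array}
\]
The remaining mass, which is at least $1/2$, is placed on $(0,0)$.

Thus $\cD_\omega\in\cP_\rho$, and the Bayes label at $j$ is $\omega_j$. Predicting the other label at $j$ adds $q_j$ to the excess error if $\omega_j=0$, and $g_j$ if $\omega_j=1$. If $\omega$ has finitely many ones, then $\cD_\omega$ is trivial.

\begin{lemma}\label{lem:witness}
Every $\cD_\omega$ is $\alpha$-learnable.
\end{lemma}

\begin{proof}
Let $U_j(x,y)=\mathbf 1\{x=j\}(2y-1)$. Its mean is $-q_j$ if $\omega_j=0$ and $g_j$ if $\omega_j=1$, and $\E U_j^2\le p_j$. Given $m$ samples, the learner predicts $0$ at every $j<j_0$. At $j\ge j_0$ it predicts $1$ if and only if $2^j>m$ or the empirical mean of $U_j$ exceeds $g_j/2$. It reads only $\cO(\log m)$ symbols of each input, and $g_j^2$ is an explicit rational. So it trains in time $\tO(m)$ and answers queries in time $\mathrm{polylog}(m)$.

Let $j\ge j_0$ with $2^j\le m$. Apply Fact~\ref{fact}(iii) to $U_j$ or $-U_j$ with $y=g_j/2$, and use $g_j\le p_j$. The learner misses the Bayes label at $j$ with probability at most
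\[
\exp\Big(-\frac{mg_j^2}{11p_j}\Big)=\exp\Big(-\frac{\Lambda\,mj2^{-j}}{11}\Big)\le\exp(-\alpha\log_2m)\le m^{-\alpha}.
\]
Here $j2^{-j}\ge(\log_2m)/m$ because $(\log_2y)/y$ decreases for $y\ge4$. The expected excess error is therefore at most $m^{-\alpha}\sum_{j\ge j_0}p_j+\sum_{j:\,2^j>m}q_j=\cO(m^{-\alpha})$.
\end{proof}

Write $E(n,\omega)=E_\cA(n,\cD_\omega)$. If $\omega_j=0$, let $\omega^j$ be $\omega$ with bit $j$ changed to $1$. Let $W_j$ be the set of integers in $[2^{(1-\eta)j},\eta2^j]$.

\begin{lemma}\label{lem:two}
There is $j_1$ such that, for all $j\ge j_1$, all $n\in W_j$ and all $\omega$ with $\omega_j=0$,
\[
E(n,\omega^j)\le n^{-\beta}\quad\Longrightarrow\quad E(n,\omega)\ge q_j/2 .
\]
\end{lemma}

\begin{proof}
Let $\mu=\cD_\omega$ and $\mu'=\cD_{\omega^j}$, and let $V$ be the support of $\mu'$. We claim that
\[
\chi:=\sum_{z\in V}\frac{\mu(z)^2}{\mu'(z)}\le1+\sum_{z\in V}\frac{(\mu(z)-\mu'(z))^2}{\mu'(z)}\le1+8\Lambda j2^{-j}.
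\]
The first inequality follows by expanding the square. For the second, if $\rho=1$ then only $(j,1)$ and $(0,0)$ contribute, and they give at most $g_j+2g_j^2\le2\Lambda j2^{-j}$. If $\rho=1/2$ then only $(j,0)$ and $(j,1)$ contribute, and each gives at most $g_j^2/(p_j/4)=4\Lambda j2^{-j}$. Since $n\le\eta2^j$, it follows that $\chi^n\le e^{8\Lambda\eta j}\le2^{12\Lambda\eta j}$.

Let $\psi(Z)\in[0,1]$ be the probability that $\cA$, given the sample $Z$, predicts $0$ at $j$. The hypothesis gives $\E_{(\mu')^n}\psi\le n^{-\beta}/g_j$. By Cauchy--Schwarz on $V^n$ and $\psi^2\le\psi$,
\[
\E_{\mu^n}\psi\le n(1-\mu(V))+\big(\chi^n\,\E_{(\mu')^n}\psi\big)^{1/2}
\le n(1-\mu(V))+\big(2^{(12\Lambda\eta-\beta(1-\eta))j}/g_j\big)^{1/2}.
\]
The first term is zero if $\rho=1/2$. If $\rho=1$ it is $nq_j\le C2^{(1-\alpha)j}$, which tends to zero. The second term tends to zero by \eqref{eq:eta}. Both bounds are uniform in $\omega$ and in $n\in W_j$. So for large $j$, under $\mu$ the rule predicts $1$ at $j$ with probability at least $1/2$, and doing so costs $q_j$.
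\end{proof}

We need two topological observations. First, $E(n,\cdot)$ is continuous on $\Omega$ for each $n$. Indeed, if two sequences agree up to index $J$, their distributions are within total variation distance $\sum_{j>J}p_j$, and the two values of $E(n,\cdot)$ differ by at most $n+2$ times this distance.

Second, if countably many closed sets cover $\Omega$, then by Baire's theorem one of them, say $F$, contains all extensions of some finite prefix. Extending that prefix by zeros gives a sequence $\omega$ such that
\begin{equation}\label{eq:baire}
\cD_\omega\text{ is trivial, and }\omega_j=0\text{ and }\omega^j\in F\text{ for all large }j .
\end{equation}

\paragraph{Part 1.}
Decrease $\beta$ slightly before choosing $\eta$, keeping $\beta>\rho$. By the hypothesis and Lemma~\ref{lem:witness}, each $\omega$ then has $E(n,\omega)\le n^{-\beta}$ for all large $n$. So the closed sets
\[
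F_J=\{\omega:E(n,\omega)\le n^{-\beta}\text{ for all }n\ge J\}
\]
cover $\Omega$. Take $\omega$ as in \eqref{eq:baire}. For large $n$, choose $j$ with $\eta2^{j-1}<n\le\eta2^j$. Then $n\in W_j$, and Lemma~\ref{lem:two} gives
\[
E(n,\omega)\ge\frac C2\,2^{-\alpha j}\ge\frac C2\Big(\frac\eta2\Big)^{\alpha}n^{-\alpha}.
\]
Since $\eta$ does not depend on $C$, we may take $C=2B(2/\eta)^\alpha$.

\paragraph{Part 2.}
Take $C=1$. Note that $w(W_j)\to\log\frac1{1-\eta}>0$. We claim that a set $S$ is heavy if $w(S\cap W_j)\ge w(W_j)/2$ for infinitely many $j$. Its weight is infinite because the tails of the series $w(S)$ do not tend to zero. Moreover, for those $j$,
\[
\sum_{n\in S,\ n\le2^j}\frac1n\ \ge\ (1-\eta)\log(2^j)\cdot\frac{w(W_j)}2 ,
\]
which gives the density condition.

Now let
\[
F_J=\Big\{\omega:\ w\big(\{n\in W_j:E(n,\omega)>n^{-\beta}\}\big)\le w(W_j)/2\ \text{ for all }j\ge J\Big\}.
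\]
This set is closed, because a violation is witnessed by finitely many strict inequalities between continuous functions.

If some $\omega$ lies in no $F_J$, then $\{n:E(n,\omega)>n^{-\beta}\}$ is heavy. By Lemma~\ref{lem:witness}, the first alternative holds.

Otherwise the sets $F_J$ cover $\Omega$, and we take $\omega$ as in \eqref{eq:baire}. For every large $j$, the sizes $n\in W_j$ with $E(n,\omega^j)\le n^{-\beta}$ carry at least half the weight of $W_j$. For these $n$, Lemma~\ref{lem:two} and $\gamma(1-\eta)>\alpha$ give
\[
E(n,\omega)\ge2^{-\alpha j-1}>2^{-\gamma(1-\eta)j}\ge n^{-\gamma}.
\]
So $\{n:E(n,\omega)>n^{-\gamma}\}$ is heavy, and the second alternative holds. \qed

\end{document}
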